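# The Minimum-Variance Random Features for the Softmax Kernel on Gaussian Data via a New Hypercontractive Inequality

Claude

*Autonomous unpublished manuscript*

## Abstract

Random features (RFs) give unbiased low-rank approximations of the softmax kernel. Successive mechanisms (FAVOR+, FAVOR++, FAVOR#) have lowered their variance by optimizing over larger and larger parametric families. We solve the optimization over *all* unbiased RFs, with no restriction on the probability space, the form of the feature maps or their sign. For independent Gaussian queries and keys with arbitrary means and nonsingular covariances $\Sigma_1,\Sigma_2$, in every dimension, the least mean relative variance is exactly $\det(I_d+4S)^{1/2}-1$, where $S$ holds the singular values of $\Sigma_1^{1/2}\Sigma_2^{1/2}$. The optimal estimator is unique: it is a dense-exponential random feature (DERF) applied to centered inputs. We also show that the number of positive features needed to estimate a typical kernel entry has a sharp threshold at $\det(I_d+2S)^{1/2}$, however the features are coupled, and that symmetric DERFs are exactly minimax for the shifted log-variance objective over lists of query–key pairs. The proofs rest on a new Gaussian inequality that joins Nelson's hypercontractivity to Borell's reverse hypercontractivity.

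## 1. Introduction

Random features (Rahimi & Recht, 2007) write a kernel as the expectation of a product of two functions, one for each argument. Sampling this expectation replaces the kernel matrix by a low-rank matrix, and the variance of one sample governs the rank needed for a given mean squared error.

For the softmax kernel in Transformers, Choromanski et al. (2021) introduced *positive random features* (PosRFs, FAVOR+), which stay accurate where the kernel is small. Likhosherstov et al. (2022) added a tunable scalar and obtained *generalized exponential random features* (GERFs, FAVOR++). Likhosherstov et al. (2023) replaced scalars by matrices and obtained *dense-exponential random features* (DERFs, FAVOR#), reporting variance reductions by factors up to $e^{10}$. They optimized a surrogate, the *shifted log-variance*, over three subfamilies of DERFs, and noted that it was unclear how to minimize the variance itself in closed form.

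This progression raises the question of how much another enlargement of the family could gain. The candidates include polynomials, hash functions, mixtures and neural networks. We show that for Gaussian data the gain is zero.

**Contributions:** We find the best unbiased random features for the softmax and Gaussian kernels on Gaussian data. In detail:

1. We prove a Gaussian inequality that compares norms of a product $F(\xi)G(\eta)$ under two different correlations of $\xi$ and $\eta$, and we identify its equality cases (Theorem 3.1).

2. We show that an explicit DERF is the unique minimizer of the mean relative variance among all RFs (Theorem 4.1, our main result). DERFs are also optimal for other moments and normalizations of the error. For long sequences, the lower bound holds even if the features depend arbitrarily on the tokens (Theorems 4.2 and 4.3).

3. We find the threshold for the number of positive features, under any coupling (Theorem 4.4).

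4. Without any Gaussian assumption, we show that no RFs improve on FAVOR# at every input. Its symmetric variant has the best possible guarantee for the shifted log-variance over lists of pairs, given the statistic that it uses (Theorem 4.5).

## 2. Prerequisites

### 2.1. Random Features and Their Relative Variance

Let $K(x,y)=\exp(x^\top y)$ for $x,y\in\mathbb R^d$. We use the general definition of Likhosherstov et al. (2023).

**Definition 2.1.** *Random features* are a triple $\mathcal T=\langle\nu,f^{(1)},f^{(2)}\rangle$. Here $\nu$ is a probability measure on a measurable space $\Omega$, the maps $f^{(k)}:\Omega\times\mathbb R^d\to\mathbb R$ are measurable, and
$$
\mathbb E_\nu\big[f^{(1)}(\omega,x)f^{(2)}(\omega,y)\big]=K(x,y)\qquad\text{for all }x,y.
$$
They are *positive* if both maps are nonnegative.

The *normalized estimate* of $\mathcal T$ is
$$
r(\omega;x,y)=f^{(1)}(\omega,x)f^{(2)}(\omega,y)/K(x,y).
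$$
Thus $\mathbb E_\nu r=1$, and $\mathbb E_\nu r^2-1$ is the *relative variance*. Relative error suits attention, whose output does not change when a row of the kernel matrix is rescaled.

Multiplying $K$ by a positive function of $x$ and a positive function of $y$ does not change the set of possible $r$. Every statement below about $r$ therefore holds for the Gaussian kernel $\exp(-\|x-y\|^2/2)$ as well.

### 2.2. Existing Constructions

Let $\varphi_\Gamma$ be the density of $\mathcal N(0,\Gamma)$, and let $\varphi=\varphi_{I_d}$. For a symmetric matrix $A\prec I_d/8$, put $\Gamma=I_d-4A$ and
$$
f_A(\omega,x)=\det(\Gamma)^{1/4}\exp\big(\omega^\top A\omega+\omega^\top\Gamma^{1/2}x-\|x\|^2/2\big),\qquad \omega\sim\mathcal N(0,I_d).
$$
The DERFs of Likhosherstov et al. (2023, Theorem 4.1) are the pairs $f_A(\omega,\Psi x)$, $f_A(\omega,\Psi^{-\top}y)$ with $\Psi$ invertible. Up to a rotation of $\omega$, *symmetric* DERFs (SDERFs) have $\Psi=I_d$. *Asymmetric* DERFs (ADERFs) have scalar $A$. GERFs satisfy both restrictions, and PosRFs are the GERFs with $A=0$.

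In terms of $w=\Gamma^{1/2}\omega\sim\mathcal N(0,\Gamma)$, the normalized estimate of an SDERF is
$$
r=\varphi(w-x-y)/\varphi_\Gamma(w). \tag{1}
$$
For any RFs, define $\ell_{\mathcal T}(x,y)=\log\mathbb E_\nu r^2\in[0,\infty]$. For an SDERF, let $\lambda_l$ be the eigenvalues of $\Lambda=(I_d-8A)^{-1}$. The variance formula in the same theorem reads
$$
\ell_{\mathcal T}(x,y)=c(\Lambda)+(x+y)^\top\Lambda(x+y),\qquad c(\Lambda)=\sum_{l=1}^d\log\frac{1+\lambda_l}{2\sqrt{\lambda_l}}. \tag{2}
$$
The shifted log-variance is the average of $\ell_{\mathcal T}$ over query–key pairs, plus a term that does not depend on $\mathcal T$. Let $N$ be the average of $(x+y)(x+y)^\top$. Likhosherstov et al. (2023, Theorem 4.3) minimize $c(\Lambda)+\operatorname{tr}(\Lambda N)$ in closed form. We call the resulting features $\mathrm{SDERF}(N)$.

### 2.3. Existing Optimality Results

Sernau et al. (2024) find the best importance sampling distribution for a *fixed* family of features. Farzam et al. (2026) compute it for PosRFs, absolute variance and identically distributed centered Gaussian inputs. Neither result addresses relative error or allows arbitrary pairs of feature maps.

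Otsuka et al. (2026) do treat all unbiased RFs. They determine the worst-case absolute error on a ball up to a constant factor, and their upper bound is attained by trigonometric features. Their lower bound uses the nuclear norm, and so relies on the $L^2$ norm of $f(x)g(y)$ being the product of the norms of $f$ and $g$. For relative error this fails, because the weight $K(x,y)^{-2}$ is not a product. The next section provides a replacement.

## 3. A Hypercontractive Inequality Between Two Correlations

Fix $h_1,\dots,h_d>0$ and let $h_{\max}=\max_l h_l$. For $\tau\ge h_{\max}/2$, let $\gamma_\tau$ be the centered Gaussian law of $(\xi,\eta)\in\mathbb R^d\times\mathbb R^d$ with standard marginals and
$$
\mathbb E\,\xi\eta^\top=R_\tau=\operatorname{diag}(1-h_l/\tau).
$$
For measurable $F,G:\mathbb R^d\to[0,\infty)$, define
$$
\Phi(\tau)=\big(\mathbb E_{\gamma_\tau}[F(\xi)^\tau G(\eta)^\tau]\big)^{1/\tau}.
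$$
The proofs of all our results are in Appendix A.

**Theorem 3.1.** *Let $0<p\le q$ and $h_{\max}\le\min(2p,q)$. Then*
$$
\Phi(p)\le\Phi(q).
$$
*If in addition $p<q$, $h_{\max}<q$ and $\Phi(p)=\Phi(q)\in(0,\infty)$, then $F(\xi)=a\,e^{b^\top\xi}$ and $G(\eta)=a'e^{-b^\top\eta}$ almost everywhere, for some $a,a'>0$ and $b\in\mathbb R^d$.*

Two special cases are classical. If all $h_l=q$, then $\gamma_q$ is a product measure, and the statement is the symmetric two-function form of hypercontractivity (Nelson, 1973). If all $h_l=p$, then $\gamma_p$ is a product measure, and it is the corresponding form of reverse hypercontractivity (Borell, 1982). These inequalities and their multivariate extensions (Chen et al., 2015) have a product measure on one side. We need the case in which both sides are correlated.

The proof differentiates in $\tau$, following Gross (1975). We bound the derivative by a change of variables, as in Talagrand (1996), using the map $\eta\mapsto\eta+\mathbb E[\xi\mid\eta]$ of a tilted measure. This map is injective by Minty's monotonicity argument, which Carlier et al. (2023) used for entropic optimal transport. Its Jacobian is expressed through a conditional covariance, an identity also exploited by Chewi & Pooladian (2023). Nelson's theorem handles the coordinates with negative correlation. For equal $h_l$, the closest work we know concerns the time derivative of the entropic transport cost (Conforti & Tamanini, 2021).

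## 4. Optimal Random Features

Let $P$ be the law of independent $x\sim\mathcal N(m_1,\Sigma_1)$ and $y\sim\mathcal N(m_2,\Sigma_2)$, where $\Sigma_1,\Sigma_2\succ0$. Take a singular value decomposition $\Sigma_1^{1/2}\Sigma_2^{1/2}=USV^\top$ with $S=\operatorname{diag}(s_l)$, and set
$$
\Psi=S^{1/2}U^\top\Sigma_1^{-1/2},\qquad \tilde x=\Psi(x-m_1),\qquad \tilde y=\Psi^{-\top}(y-m_2).
$$
This is the linear map used by ADERFs, applied after centering. Both $\tilde x$ and $\tilde y$ have law $\mathcal N(0,S)$, and
$$
x^\top y=\tilde x^\top\tilde y+m_2^\top x+m_1^\top y-m_1^\top m_2. \tag{3}
$$
Hence the following maps are positive RFs, which we call *centered DERFs*:
$$
f^{(1)}(\omega,x)=e^{m_2^\top x-m_1^\top m_2/2}f_A(\omega,\tilde x),\qquad
f^{(2)}(\omega,y)=e^{m_1^\top y-m_1^\top m_2/2}f_A(\omega,\tilde y).
$$
For $\alpha>0$, let $\mathcal T_\alpha$ be the centered DERF with $A=-\alpha S/2$, and define
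$$
\mathcal I_\alpha=\tfrac12\log\det(I_d+2\alpha S).
$$
This quantity is the Sibson information of order $\alpha$ of a Gaussian channel with input $\tilde x+\tilde y$ (Sibson, 1969; Verdú, 2015).

### 4.1. The Minimum Relative Variance

**Theorem 4.1.** *For $\alpha\in(1,2]$, all RFs satisfy*
$$
\mathbb E_P\mathbb E_\nu|r|^\alpha\ge e^{(\alpha-1)\mathcal I_\alpha}. \tag{4}
$$
*For $\alpha\in(0,1)$, all positive RFs satisfy the reverse inequality. In both cases $\mathcal T_\alpha$ attains equality. In particular,*
$$
\min_{\mathcal T}\ \mathbb E_P\,\frac{\operatorname{Var}_\nu[f^{(1)}(\omega,x)f^{(2)}(\omega,y)]}{K(x,y)^2}=\det(I_d+4S)^{1/2}-1.
$$
*Further, the optimal estimate is unique. If equality holds in either case, then there is a measurable $w:\Omega\to\mathbb R^d$ with law $\mathcal N(0,\Gamma)$, $\Gamma=I_d+2\alpha S$, such that*
$$
r=\varphi(w-\tilde x-\tilde y)/\varphi_\Gamma(w)\qquad \nu\otimes P\text{-almost everywhere.}
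$$

For the variance, positivity of the optimal estimate is thus a conclusion of the theorem. The bound does not depend on the means, so it also holds for any distribution of query–key pairs perturbed by independent Gaussian noise with covariances $\Sigma_1,\Sigma_2$.

The optimum has the same complexity as an ADERF. For $L$ tokens, computing the empirical moments and the decomposition takes $O(Ld^2+d^3)$ time. Evaluating $M$ features then takes $O(Ld^2+LMd)$ time.

### 4.2. Other Normalizations of the Variance

**Theorem 4.2.** *Let $m_1=m_2=0$, $\kappa\in[0,2]$ and $\kappa S\prec I_d$. Put $S_+=S(I_d-\kappa S)^{-1}$. Then*
$$
\min_{\mathcal T}\ \mathbb E_P\,\frac{\operatorname{Var}_\nu[f^{(1)}f^{(2)}]}{K^{2-\kappa}}
=\frac{\det(I_d+4S_+)^{1/2}-1}{\det(I_d-\kappa^2S^2)^{1/2}},
$$
*and the centered DERF with $A=-S_+$ attains the minimum.*

The case $\kappa=1$ is the normalization stated in the experiments of Likhosherstov et al. (2023). The endpoint $\kappa=2$ is the absolute variance, which the nuclear norm argument can also reach. For $\Sigma_1=\Sigma_2$, its minimizer is the importance sampler of Farzam et al. (2026).

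### 4.3. Features That Depend on the Tokens

FAVOR# chooses its parameters after seeing the input. We now allow any such dependence, and require unbiasedness only on the observed pairs.

**Theorem 4.3.** *For each $L$, let $\{x^{(i)}\}_{i=1}^L$ and $\{y^{(j)}\}_{j=1}^L$ be sets of vectors. Suppose that their empirical measures converge weakly to $\mathcal N(m_1,\Sigma_1)$ and $\mathcal N(m_2,\Sigma_2)$. Put $K_{ij}=K(x^{(i)},y^{(j)})$. For each $L$, let $a,b\in\mathbb R^L$ be any random vectors with $\mathbb E[a_ib_j]=K_{ij}$ for all $i,j$. Then*
$$
\liminf_{L\to\infty}\ L^{-2}\sum_{i,j}\frac{\operatorname{Var}(a_ib_j)}{K_{ij}^2}\ \ge\ \det(I_d+4S)^{1/2}-1.
$$

For independent Gaussian tokens, $\mathcal T_2$ attains this value in expectation for every $L$.

### 4.4. The Number of Positive Features

Features are often sampled jointly, for example as orthogonal vectors (Choromanski et al., 2021). To cover every such scheme, consider
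$$
\widehat K(x,y)=\sum_{m=1}^M f_m(\omega,x)g_m(\omega,y),\qquad f_m,g_m\ge0, \tag{5}
$$
where the maps are measurable and $\omega$ is independent of $(x,y)\sim P$.

**Theorem 4.4.** *Write $\mathcal I=\mathcal I_1$ and let $t>0$.*

*(a) If $\mathbb E_\omega\widehat K\le K$ everywhere and $\log M\le\mathcal I-t\sqrt{\mathcal I}$, then*
$$
\mathbb E\min(1,\widehat K/K)\le e^{-t^2/4}.
$$

*(b) Let $\widehat K$ be the average of $M$ independent samples of $\mathcal T_1$. If $\log M\ge\mathcal I+t\sqrt{\mathcal I}$ and $t\le2\sqrt{\mathcal I}$, then for all $\varepsilon\in(0,1]$,*
$$
\mathbb P\big(|\widehat K/K-1|\ge\varepsilon\big)\le4\varepsilon^{-2}e^{-t^2/4}.
$$

*(c) Every unbiased estimator of the form (5) has mean relative variance at least $e^{\mathcal I_2}/M-1$.*

The threshold is therefore $M=\det(I_d+2S)^{1/2}$, up to a factor $e^{O(\sqrt{\mathcal I})}$. Below it, every unbiased positive scheme returns only a small fraction of the true value on most pairs. Part (b) is an instance of the principle that relative entropy governs the sample size of importance sampling (Chatterjee & Diaconis, 2018). The new content is (a), which holds for all features. By (c), no coupling of positive features improves on independent samples of $\mathcal T_2$ by more than an additive $1$ in relative variance.

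### 4.5. The Shifted Log-Variance Objective

For $N\succeq0$, let $\mathcal D(N)$ be the set of finitely supported distributions of pairs $(x,y)$ with $\mathbb E(x+y)(x+y)^\top\preceq N$. These are weighted lists of pairs, which need not consist of all pairs from two sets.

**Theorem 4.5.**

*(a) Every DERF with $A\prec0$ is admissible: no RFs have variance at most as large for all $(x,y)$ and strictly smaller on a set of positive Lebesgue measure.*

*(b) For every $N\succ0$, $\mathrm{SDERF}(N)$ minimizes $\sup_{Q\in\mathcal D(N)}\mathbb E_Q\,\ell_{\mathcal T}$ over all RFs $\mathcal T$.*

*(c) The infimum of $\mathbb E_P\,\ell_{\mathcal T}$ over positive RFs lies between $\mathcal I_1$ and $\mathcal I_2$, and $\mathcal I_2\le2\mathcal I_1$.*

The closed-form parameters of FAVOR++ and FAVOR# satisfy $A\prec0$ on nondegenerate data, so (a) applies to both mechanisms.

## 5. Variance Comparison

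We evaluate the formulas above for queries and keys with independent standard normal entries. After the usual scaling by $d^{-1/4}$, we have $S=d^{-1/2}I_d$. Hence
$$
\mathcal I_1=\sqrt d-1+O(d^{-1/2}),\qquad \mathcal I_2=2\sqrt d-4+O(d^{-1/2}).
$$
For $d=64$, equation (2) and Theorem 4.1 give the following values.

| Features | Mean relative variance |
|---|---|
| PosRFs (FAVOR+) | $4.3\times10^9$ |
| $\mathrm{SDERF}(2S)$, equal here to the tuned GERF | $5.3\times10^5$ |
| $\mathcal T_2$, the minimum over all RFs | $4.3\times10^5$ |

In this setting FAVOR# is within a factor of about $1.22$ of the best possible RFs. The threshold $e^{\mathcal I_1}$ of Theorem 4.4 is about $1.3\times10^3$.

## 6. Conclusion

We showed that, on Gaussian data, centered DERFs minimize the relative variance among all unbiased random features and attain the threshold for the number of positive features. Further gains on such data require bias, cancellation between several signed features, or a different target, such as the normalized attention output. We did not determine the exact minimum of the shifted log-variance for a fixed Gaussian law. For positive RFs, Theorem 4.5(c) locates it within a factor of two.

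## A. Proofs

### A.1. Proof of Theorem 3.1

Let $\psi(t)=t-\log(1+t)$ for $t>-1$. This function is convex and nonnegative, and it vanishes only at $0$.

**Lemma A.1.** *Let $E\succ-I_d$ be symmetric, and let $0\preceq\Theta\preceq\theta I_d$ with $\theta\le1$. Then $\Theta^{1/2}E\Theta^{1/2}\succ-I_d$ and*
$$
\operatorname{tr}\psi(\Theta^{1/2}E\Theta^{1/2})\le\theta\operatorname{tr}\psi(E).
$$

*Proof.* Take orthonormal eigenbases $(u_i)$ of $\Theta^{1/2}E\Theta^{1/2}$ and $(v_j)$ of $E$, with eigenvalues $\lambda_i$ and $\epsilon_j$. Put $c_{ij}=(u_i^\top\Theta^{1/2}v_j)^2$. Then
$$
\lambda_i=\sum_jc_{ij}\epsilon_j,\qquad \sum_jc_{ij}=u_i^\top\Theta u_i\le1,\qquad \sum_ic_{ij}=v_j^\top\Theta v_j\le\theta.
$$
So $\lambda_i$ is a convex combination of the $\epsilon_j$ and $0$. Hence $\lambda_i>-1$ and $\psi(\lambda_i)\le\sum_jc_{ij}\psi(\epsilon_j)$. Summing over $i$ proves the claim. $\square$

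In Steps 1–3, we assume that $F$ and $G$ are bounded and compactly supported. We also assume that neither vanishes almost everywhere, since otherwise $\Phi\equiv0$.

**Step 1: the derivative.** Fix $\tau>h_{\max}$, so that $R=R_\tau$ satisfies $0\prec R\prec I_d$. We write $\gamma_\tau$ also for the density of this law. Define the diagonal matrices
$$
J=I_d-R^2,\qquad D=(I_d-R)^{1/2}(I_d+R)^{-1/2},\qquad\Theta=R(I_d+R)^{-1}.
$$
They satisfy
$$
D^2+2\Theta=I_d,\qquad DJ^{-1/2}=(I_d+R)^{-1},\qquad \theta_\tau:=\|\Theta\|<\tfrac12. \tag{6}
$$
Put $\zeta=J^{-1/2}(\xi-R\eta)$. Under $\gamma_\tau$, the vectors $\eta$ and $\zeta$ are independent and standard Gaussian.

In one coordinate with correlation $\rho$, the log-density equals $-\eta^2/2-\zeta^2/2-\frac12\log(1-\rho^2)$ up to a constant. Its derivative in $\rho$, at fixed $(\xi,\eta)$, is
$$
\frac{\eta\zeta}{\sqrt{1-\rho^2}}-\frac{\rho(\zeta^2-1)}{1-\rho^2}.
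$$
Since $\tau\,\partial_\tau R_\tau=I_d-R$, we obtain
$$
\tau\,\partial_\tau\log\gamma_\tau=\eta^\top D\zeta-\zeta^\top\Theta\zeta+\operatorname{tr}\Theta.
$$

Let $\pi=\pi_\tau$ be the probability measure proportional to $F(\xi)^\tau G(\eta)^\tau\gamma_\tau$. Define
$$
\bar\zeta(\eta)=\mathbb E_\pi[\zeta\mid\eta],\qquad E(\eta)=\operatorname{Cov}_\pi(\zeta\mid\eta)-I_d.
$$
We differentiate under the integral sign, which boundedness and compact support allow:
$$
\begin{aligned}
\tau^2(\log\Phi)'(\tau)
&=\mathbb E_\pi\log\frac{F^\tau G^\tau}{\Phi(\tau)^\tau}+\mathbb E_\pi[\tau\,\partial_\tau\log\gamma_\tau]\\
&=\mathrm{KL}(\pi\,\|\,\gamma_\tau)+\mathbb E_\pi\big[\eta^\top D\bar\zeta-\bar\zeta^\top\Theta\bar\zeta-\operatorname{tr}(\Theta E)\big].
\end{aligned} \tag{7}
$$

**Step 2: the relative entropy.** The function
$$
\chi(u)=\log\int F(\xi)^\tau\exp\big(u^\top\xi-\tfrac12\xi^\top J^{-1}\xi\big)\,d\xi
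$$
is smooth and convex. Because the tilt is a product, the conditional law of $\xi$ given $\eta$ does not involve $G$. Its mean is $\nabla\chi(J^{-1}R\eta)$ and its covariance is $\nabla^2\chi(J^{-1}R\eta)\succ0$. These formulas define $\bar\zeta$ and $E\succ-I_d$ smoothly on all of $\mathbb R^d$:
$$
\bar\zeta=J^{-1/2}\big(\nabla\chi(J^{-1}R\eta)-R\eta\big),\qquad
\nabla^2\chi(J^{-1}R\eta)=J^{1/2}(I_d+E)J^{1/2}.
$$
In particular, the Jacobian of $\bar\zeta$ is $EJ^{-1/2}R$. All expectations below are finite, because $\pi$ has a bounded density with compact support.

Consider the map
$$
T(\eta)=\eta+D\bar\zeta(\eta)=(I_d+R)^{-1}\big(\eta+\nabla\chi(J^{-1}R\eta)\big),
$$
where the second equality uses (6). We claim that $T$ is injective. Suppose that $T(\eta)=T(\eta')$, and put $u=J^{-1}R\eta$ and $u'=J^{-1}R\eta'$. Then
$$
(\eta-\eta')^\top J^{-1}R(\eta-\eta')+(u-u')^\top\big(\nabla\chi(u)-\nabla\chi(u')\big)=0.
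$$
The second term is nonnegative by convexity, and $J^{-1}R\succ0$. Hence $\eta=\eta'$.

Since $J^{-1/2}RD=\Theta$, Lemma A.1 gives
$$
\det\nabla T=\det(I_d+DEJ^{-1/2}R)=\det(I_d+\Theta^{1/2}E\Theta^{1/2})>0.
$$
By the change of variables formula, $\varphi(T(\eta))\det\nabla T(\eta)$ has integral at most $1$. Gibbs' inequality for the marginal $\pi_\eta$ therefore gives
$$
\begin{aligned}
\mathrm{KL}(\pi_\eta\,\|\,\varphi)&\ge\mathbb E_\pi\log\frac{\varphi(T(\eta))\det\nabla T(\eta)}{\varphi(\eta)}\\
&=\mathbb E_\pi\big[-\eta^\top D\bar\zeta-\tfrac12\|D\bar\zeta\|^2+\log\det(I_d+\Theta^{1/2}E\Theta^{1/2})\big].
\end{aligned} \tag{8}
$$
Gaussians maximize entropy for a given covariance, so
$$
\mathrm{KL}(\pi_{\zeta\mid\eta}\,\|\,\varphi)\ge\tfrac12\|\bar\zeta\|^2+\tfrac12\operatorname{tr}\psi(E). \tag{9}
$$

By the chain rule, $\mathrm{KL}(\pi\|\gamma_\tau)$ is the left side of (8) plus the expectation of the left side of (9). We substitute both bounds into (7). The terms $\eta^\top D\bar\zeta$ cancel. The terms quadratic in $\bar\zeta$ sum to $\frac12\bar\zeta^\top(I_d-D^2-2\Theta)\bar\zeta$, which is zero by (6). Applying Lemma A.1 to what remains, we get
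$$
\begin{aligned}
\tau^2(\log\Phi)'(\tau)&\ge\mathbb E_\pi\big[\tfrac12\operatorname{tr}\psi(E)-\operatorname{tr}\psi(\Theta^{1/2}E\Theta^{1/2})\big]\\
&\ge\big(\tfrac12-\theta_\tau\big)\,\mathbb E_\pi\operatorname{tr}\psi(E)\ \ge\ 0.
\end{aligned} \tag{10}
$$
By continuity, $\Phi$ is nondecreasing on $[h_{\max},\infty)$.

**Step 3: negative correlations.** We prove $\Phi(p)\le\Phi(q)$ by induction on $d$, the case $d=0$ being trivial. If $h_{\max}\le p$, Step 2 applies. Otherwise, relabel the coordinates so that $h:=h_1=h_{\max}$. Then $p<h\le\min(2p,q)$.

Nelson's theorem states that standard Gaussians $\xi_1,\eta_1$ with correlation $\rho\in[-1,1]$ satisfy
$$
\mathbb E[u(\xi_1)v(\eta_1)]\le\|u\|_{1+|\rho|}\|v\|_{1+|\rho|}
$$
for all $u,v\ge0$, with norms taken under the standard Gaussian measure. Under $\gamma_p$, the first coordinate has $1+|\rho|=h/p$. Define
$$
\tilde F(\xi_2,\dots,\xi_d)=\|F(\cdot,\xi_2,\dots,\xi_d)\|_h,
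$$
define $\tilde G$ in the same way, and let $\tilde\Phi$ be the corresponding function in dimension $d-1$. Then
$$
\Phi(p)\le\tilde\Phi(p)\le\tilde\Phi(h)=\Phi(h)\le\Phi(q).
$$
The first inequality is Nelson's theorem for $F^p$ and $G^p$, with the other coordinates fixed. The second is the induction hypothesis. The equality holds because $\xi_1$ and $\eta_1$ are independent under $\gamma_h$. The last inequality is Step 2.

**Step 4: general functions and equality.** For general $F$, put $F_n=\min(F,n)\mathbf 1_{\{\|\xi\|\le n\}}$, and define $G_n$ likewise. The corresponding functions $\Phi_n$ increase to $\Phi$ by monotone convergence. This proves the inequality.

Now assume the equality conditions, and choose $p'\in(\max(p,h_{\max}),q)$. By the inequality, $\Phi$ is constant, finite and positive on $[p',q]$. So $\pi_\tau$ is defined for all $\tau$ in this interval.

The set where $\chi$ is finite is convex, so its boundary has measure zero. Hence $J^{-1}R\eta$ lies in the interior of this set for $\pi_\tau$-almost every $\eta$. At such points, the conditional covariances for $F_n$ converge to the one for $F$ by dominated convergence. The marginal densities of $\eta$ also converge almost everywhere. Integrating (10) for $F_n,G_n$ and applying Fatou's lemma, we obtain
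$$
\int_{p'}^q\frac{1/2-\theta_\tau}{\tau^2}\,\mathbb E_{\pi_\tau}\operatorname{tr}\psi(E)\,d\tau\le\lim_{n\to\infty}\log\frac{\Phi_n(q)}{\Phi_n(p')}=0.
$$
So, for some $\tau$, we have $E=0$ on a set of positive measure. Equivalently, $\nabla^2\chi=J$ on a set of positive measure.

The function $\chi$ is real analytic on the interior of its domain, which is connected. It is therefore quadratic there, with Hessian $J$. By uniqueness of Laplace transforms, $F(\xi)^\tau\exp(-\frac12\xi^\top J^{-1}\xi)$ is a multiple of a Gaussian density with covariance $J$. Thus $F=a\,e^{b^\top\xi}$ almost everywhere. By symmetry, $G=a'e^{b'^\top\eta}$ almost everywhere. For these functions,
$$
\log\Phi(\tau)=\log(aa')+\frac\tau2\|b+b'\|^2-\sum_lh_lb_lb'_l.
$$
This is constant in $\tau$ only if $b'=-b$. $\square$

### A.2. A Lemma for a Single Feature

The next lemma bounds a moment of one feature by its mean under an auxiliary law $\mu$. The law does not depend on the feature, so unbiasedness can be applied afterwards.

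**Lemma A.2.** *Let $\alpha\in(0,2]$ with $\alpha\ne1$. Let $S_+,S_-\succ0$ be diagonal matrices with $S_-^{-1}\preceq S_+^{-1}+2\alpha I_d$. Let $P'$ be the law under which $x+y\sim\mathcal N(0,2S_+)$ and $x-y\sim\mathcal N(0,2S_-)$ are independent, and put $\Delta=\det(I_d+2\alpha S_+)$.*

*There is a centered Gaussian law $\mu$ of $(x,y)$, under which $x+y\sim\mathcal N(0,2\alpha S_+)$, with the following property. For all measurable $f,g\ge0$, the function $r=f(x)g(y)e^{-x^\top y}$ satisfies*
$$
\mathbb E_{P'}r^\alpha\ge\Delta^{(\alpha-1)/2}(\mathbb E_\mu r)^\alpha \tag{11}
$$
*if $\alpha>1$, and the reverse inequality if $\alpha<1$.*

*If $S_+=S_-$, then $\mu$ is nondegenerate, and equality with both sides in $(0,\infty)$ implies that $r=c\,\varphi(w-x-y)$ almost everywhere, for some $c>0$ and $w\in\mathbb R^d$.*

*Proof.* We describe the construction in one coordinate, where $S_\pm$ have entries $s_\pm$, and take the product over coordinates. Set
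$$
s_*=\frac{s_+}{1+2\alpha s_+},\qquad v=\frac{s_*+s_-}2,\qquad h=\frac{\alpha s_*}{v}.
$$
The hypothesis says that $s_*\le s_-$, so $0<h\le\alpha$. With $p=\min(1,\alpha)$ and $q=\max(1,\alpha)$, we thus have $h\le\min(2p,q)$.

For $\tau\in[p,q]$, let $\mu_\tau$ be the centered Gaussian law under which $x+y$ and $x-y$ are independent and
$$
\operatorname{Var}(x+y)=2\alpha s_+/\tau,\qquad\operatorname{Var}(x-y)=2v(2-h/\tau).
$$
Then $\mu_\alpha=P'$. We take $\mu=\mu_1$.

Multiplying $\mu_\tau$ by $e^{-\tau(x+y)^2/2}$ gives a measure of mass $(1+2\alpha s_+)^{-1/2}$. After normalization, the variance of $x+y$ becomes $2vh/\tau$, and that of $x-y$ is unchanged. So $\xi=x/\sqrt v$ and $\eta=-y/\sqrt v$ become standard Gaussians with correlation $1-h/\tau$.

Return to $d$ dimensions, and put $F(\xi)=f(x)e^{\|x\|^2/2}$ and $G(\eta)=g(y)e^{\|y\|^2/2}$. These functions do not depend on $\tau$, and $r=FG\,e^{-\|x+y\|^2/2}$. Therefore
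$$
\mathbb E_{\mu_\tau}r^\tau=\Delta^{-1/2}\Phi(\tau)^\tau.
$$
The two sides of (11) are thus $\Delta^{-1/2}\Phi(\alpha)^\alpha$ and $\Delta^{-1/2}\Phi(1)^\alpha$. Theorem 3.1 gives both claimed inequalities.

If $S_+=S_-$, then $s_*<s_-$. So $h<\alpha\le\min(2,q)$ in every coordinate. Hence $\mu$ is nondegenerate and the equality case of Theorem 3.1 applies. It shows that $FG$ is proportional to $e^{w^\top(x+y)}$ for some $w$, which is the claimed form of $r$. $\square$

By (3), passing to $(\tilde x,\tilde y)$ changes the kernel only by positive factors that depend on one argument each. These can be absorbed into the features without changing $r$. In the remaining proofs we therefore assume that $x$ and $y$ both have law $\mathcal N(0,S)$ under $P$. Then $P=P'$ with $S_+=S_-=S$, and $\Delta^{1/2}=e^{\mathcal I_\alpha}$.

### A.3. Proof of Theorem 4.1

Put $a(\omega)=\mathbb E_\mu|r(\omega;x,y)|$. By Tonelli's theorem and unbiasedness, $\mathbb E_\nu a\ge1$, with equality for positive RFs. For $\alpha>1$, apply Lemma A.2 to $|f^{(1)}(\omega,\cdot)|$ and $|f^{(2)}(\omega,\cdot)|$, and then use Jensen's inequality:
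$$
\mathbb E_\nu\mathbb E_P|r|^\alpha\ge e^{(\alpha-1)\mathcal I_\alpha}\,\mathbb E_\nu a^\alpha\ge e^{(\alpha-1)\mathcal I_\alpha}(\mathbb E_\nu a)^\alpha\ge e^{(\alpha-1)\mathcal I_\alpha}. \tag{12}
$$
For $\alpha<1$ and positive RFs, the first two inequalities are reversed and the last is an equality.

Next, let $z\sim\mathcal N(0,2S)$ and $\Gamma=I_d+2\alpha S$. A Gaussian integral gives
$$
\mathbb E\,e^{-\alpha\|w-z\|^2/2}=\det(\Gamma)^{-1/2}e^{-\alpha w^\top\Gamma^{-1}w/2}.
$$
Hence, for every $w$,
$$
\mathbb E\big(\varphi(w-z)/\varphi_\Gamma(w)\big)^\alpha=\det(\Gamma)^{(\alpha-1)/2}. \tag{13}
$$
By (1), $\mathcal T_\alpha$ attains the bound.

Finally, suppose that some RFs attain the bound, so that all steps of (12) are equalities. Strict convexity or concavity of $t\mapsto t^\alpha$ gives $a=1$ almost surely. Then $|r|$ and $r$ have the same finite integral under $\nu\otimes\mu$, so $r\ge0$ almost everywhere. Note that $\mu$ and $P$ have the same null sets.

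For almost every $\omega$, equality holds in Lemma A.2, so $r=c(\omega)\varphi(w(\omega)-x-y)$. Since $x+y\sim\mathcal N(0,2\alpha S)$ under $\mu$, we have
$$
1=a=c\,\varphi_\Gamma(w),\qquad \mathbb E_\mu[(x+y)\,r]=2\alpha S\,\Gamma^{-1}w.
$$
The first identity determines $c$. The second shows that $w$ is measurable.

Let $\sigma$ be the law of $w$. Unbiasedness gives, for almost every $z$,
$$
\int e^{w^\top z}\,\frac{\varphi(w)}{\varphi_\Gamma(w)}\,\sigma(dw)=e^{\|z\|^2/2}.
$$
The left side is convex in $z$ and finite on a dense set. It is therefore finite and continuous everywhere, and the identity holds for all $z$. By uniqueness of Laplace transforms, $(\varphi/\varphi_\Gamma)\,\sigma=\mathcal N(0,I_d)$. That is, $\sigma=\mathcal N(0,\Gamma)$. $\square$

### A.4. Proof of Theorem 4.2

Since the means vanish, passing to $(\tilde x,\tilde y)$ preserves $K$. The objective equals $\mathbb E_P[K^\kappa(\mathbb E_\nu r^2-1)]$. From $x^\top y=(\|x+y\|^2-\|x-y\|^2)/4$ we get
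$$
K^\kappa\,dP=\det(I_d-\kappa^2S^2)^{-1/2}\,dP',\qquad S_\pm=S(I_d\mp\kappa S)^{-1}.
$$
Here $S_-^{-1}-S_+^{-1}=2\kappa I_d\preceq4I_d$, so Lemma A.2 applies with $\alpha=2$. As in (12),
$$
\mathbb E_{P'}\mathbb E_\nu r^2\ge\det(I_d+4S_+)^{1/2}.
$$
By (13) with $S_+$ in place of $S$, equality holds for $A=-S_+$. $\square$

### A.5. Proof of Theorem 4.3

Let $\mu$ be given by Lemma A.2 with $\alpha=2$. The density $\varrho=d\mu/dP$ is continuous and positive. Fix $\varepsilon\in(0,1)$ and a cube $B\subset\mathbb R^d$ with $\mu(B\times B)\ge1-\varepsilon$.

Partition $B$ into finitely many cubical cells, so small that $\log\varrho$ and $x^\top y$ each vary by at most $\varepsilon$ on any product of two cells. For large $L$, the fraction of the $x^{(i)}$ in each cell is within a factor $e^{\pm\varepsilon}$ of the Gaussian measure of the cell. The same holds for the $y^{(j)}$.

Fix a realization of $(a,b)$. On each cell, let $f$ be the root mean square of the $a_i$ with $x^{(i)}$ in that cell, and let $f=0$ outside $B$. Define $g$ from $b$ in the same way. Put
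$$
r=fg/K,\qquad r_{ij}=a_ib_j/K_{ij},\qquad \varrho_{ij}=(\varrho\mathbf 1_{B\times B})(x^{(i)},y^{(j)}).
$$
Comparing sums and integrals on each product of cells gives
$$
\mathbb E_Pr^2\le e^{4\varepsilon}L^{-2}\sum_{i,j}r_{ij}^2,\qquad
L^{-2}\sum_{i,j}\varrho_{ij}|r_{ij}|\le e^{4\varepsilon}\,\mathbb E_\mu r.
$$
The second bound also uses that the mean of absolute values is at most the root mean square. Combining these bounds with (11), we get
$$
L^{-2}\sum_{i,j}r_{ij}^2\ge e^{\mathcal I_2-12\varepsilon}\Big(L^{-2}\sum_{i,j}\varrho_{ij}|r_{ij}|\Big)^2.
$$
Take expectations over $(a,b)$, and use Jensen's inequality and $\mathbb E|r_{ij}|\ge1$. By weak convergence, $L^{-2}\sum_{i,j}\varrho_{ij}\to\mu(B\times B)$. Hence
$$
\liminf_{L\to\infty}L^{-2}\sum_{i,j}\mathbb E\,r_{ij}^2\ge e^{\mathcal I_2-12\varepsilon}(1-\varepsilon)^2.
$$
Letting $\varepsilon\to0$ and subtracting $1$ proves the theorem. $\square$

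### A.6. Proof of Theorem 4.4

Put $r_m=f_mg_m/K$.

(a) Let $\delta=t/(2\sqrt{\mathcal I})$. Since $M\ge1$, we have $t\le\sqrt{\mathcal I}$ and so $\delta\le1/2$. Apply Lemma A.2 with $\alpha=1-\delta$, and put $a_m=\mathbb E_\omega\mathbb E_\mu r_m$. The hypothesis gives $\sum_ma_m\le1$. The function $u\mapsto u^\alpha$ is subadditive and concave, so
$$
\mathbb E(\widehat K/K)^\alpha\le\sum_m\mathbb E\,r_m^\alpha\le e^{-\delta\mathcal I_\alpha}\sum_ma_m^\alpha\le\big(Me^{-\mathcal I_\alpha}\big)^\delta.
$$
The function $\alpha\mapsto\mathcal I_\alpha$ is concave and vanishes at $0$, so $\mathcal I_\alpha\ge(1-\delta)\mathcal I$. The last expression is therefore at most $\exp(\delta^2\mathcal I-\delta t\sqrt{\mathcal I})=e^{-t^2/4}$. The claim follows from $\min(1,u)\le u^\alpha$.

(b) Let $\delta=t/(2\sqrt{\mathcal I})\le1$ and $\Gamma=I_d+2S$. By (1), $\mathbb E\,r^{1+\delta}$ is the expectation of $r^\delta$ when $w=x+y+n$, with $n\sim\mathcal N(0,I_d)$ independent of $(x,y)$. In that case,
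$$
\log r=\mathcal I+\tfrac12\sum_l\big(w_l^2/\Gamma_{ll}-n_l^2\big).
$$
The variables $w_l/\sqrt{\Gamma_{ll}}$ and $n_l$ are standard Gaussians with correlation $\Gamma_{ll}^{-1/2}$. Factoring the difference of squares gives
$$
\log r=\mathcal I+\sum_l\sqrt{c_l}\,Z_lZ_l',\qquad c_l=\frac{2s_l}{1+2s_l},
$$
where all $Z_l,Z_l'$ are independent standard Gaussians. Since $1-\delta^2c_l\ge(1-c_l)^{\delta^2}$,
$$
\mathbb E\,r^{1+\delta}=e^{\delta\mathcal I}\prod_l(1-\delta^2c_l)^{-1/2}\le e^{(\delta+\delta^2)\mathcal I}.
$$

The inequality of von Bahr & Esseen (1965) states that $\mathbb E|\sum_mX_m|^\alpha\le2\sum_m\mathbb E|X_m|^\alpha$ for independent centered $X_m$ and $\alpha\in[1,2]$. We apply it conditionally on $(x,y)$ and use $|r-1|^{1+\delta}\le r^{1+\delta}+1$:
$$
\mathbb E|\widehat K/K-1|^{1+\delta}\le4M^{-\delta}e^{(\delta+\delta^2)\mathcal I}\le4e^{-t^2/4}.
$$
Markov's inequality and $\varepsilon^{-(1+\delta)}\le\varepsilon^{-2}$ give the claim.

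(c) Define $a_m$ as in (a), now with $\alpha=2$. Then $\sum_ma_m=1$. By positivity, Lemma A.2 and Jensen's inequality,
$$
\mathbb E(\widehat K/K)^2\ge\sum_m\mathbb E\,r_m^2\ge e^{\mathcal I_2}\sum_ma_m^2\ge e^{\mathcal I_2}/M.\qquad\square
$$

### A.7. Proof of Theorem 4.5

(a) The substitution $(x,y)\mapsto(\Psi x,\Psi^{-\top}y)$ and rotations preserve $K$. So we may assume that $\Psi=I_d$ and that $A$ is diagonal. The DERF is then $\mathcal T_2$ for $m_1=m_2=0$ and $\Sigma_1=\Sigma_2=-A$. RFs dominating it would have strictly smaller mean relative variance, contradicting Theorem 4.1.

(b) Fix $\mathcal T$, and put $v(N')=\sup_{Q\in\mathcal D(N')}\mathbb E_Q\ell_{\mathcal T}$ for $N'\succeq0$. This function is nonnegative and nondecreasing. Mixing distributions shows that it is concave. We may assume that $v(N)<\infty$. Then $v$ is finite everywhere, because $t\,v(N')\le v(tN')\le v(N)$ for small $t>0$.

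Hence $v$ has a supergradient $\Lambda$ at the interior point $N$, and monotonicity gives $\Lambda\succeq0$. Using the point mass at $(x,y)$, with $z=x+y$, we get
$$
\ell_{\mathcal T}(x,y)\le v(zz^\top)\le c_0+z^\top\Lambda z,\qquad c_0=v(N)-\operatorname{tr}(\Lambda N).
$$

Rotate the coordinates so that $\Lambda=\operatorname{diag}(\lambda_l)$. Take any diagonal $S\succ0$ with $4\lambda_ls_l<1$ for all $l$. Theorem 4.1, for $x,y\sim\mathcal N(0,S)$, gives
$$
\prod_l(1+4s_l)^{1/2}\le\mathbb E_P\,e^{\ell_{\mathcal T}}\le e^{c_0}\prod_l(1-4\lambda_ls_l)^{-1/2}.
$$
The supremum of $(1+4s)(1-4\lambda s)$ over admissible $s>0$ is infinite for $\lambda=0$. It equals $(1+\lambda)^2/(4\lambda)$ for $0<\lambda\le1$, and $1$ for $\lambda\ge1$. So all $\lambda_l$ are positive, and $c_0\ge c(\Lambda')$ for $\Lambda'=\operatorname{diag}(\min(\lambda_l,1))$. Consequently,
$$
v(N)=c_0+\operatorname{tr}(\Lambda N)\ge c(\Lambda')+\operatorname{tr}(\Lambda'N).
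$$
By (2), the right side is the worst-case objective over $\mathcal D(N)$ of the SDERF with $(I_d-8A)^{-1}=\Lambda'$. By definition, $\mathrm{SDERF}(N)$ minimizes this quantity among SDERFs.

(c) Jensen's inequality gives $\mathbb E_P\ell_{\mathcal T_2}\le\mathcal I_2$, and concavity of $\alpha\mapsto\mathcal I_\alpha$ gives $\mathcal I_2\le2\mathcal I_1$. For positive RFs and $\alpha\in(0,1)$, Hölder's inequality gives
$$
1=\mathbb E_\nu r\le(\mathbb E_\nu r^\alpha)^{1/(2-\alpha)}(\mathbb E_\nu r^2)^{(1-\alpha)/(2-\alpha)}.
$$
By Jensen's inequality and Theorem 4.1,
$$
\mathbb E_P\ell_{\mathcal T}\ge-\frac{\mathbb E_P\log\mathbb E_\nu r^\alpha}{1-\alpha}\ge-\frac{\log\mathbb E_P\mathbb E_\nu r^\alpha}{1-\alpha}\ge\mathcal I_\alpha.
$$
Letting $\alpha\to1$ completes the proof. $\square$
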